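# A short convergence proof for the relaxed augmented Lagrange method

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed augmented Lagrange method alternates one projected gradient step with one multiplier step. We give a short, self-contained proof of its convergence theorem under the nonconvex Slater's condition. The line search supplies one inequality, and testing it at two points bounds both the gradient mapping and the feasibility gap. The proof also removes the logarithmic factors from the rates, the smallness condition on the diameter of the constraint set, and the growth condition on the Slater radius.

**Keywords** Augmented Lagrangian · Nonlinear constraints · Line search · Polyak–Łojasiewicz inequality

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Low-rank models often lead to smooth problems with two kinds of constraints: a system of nonlinear equations, and a convex set with an inexpensive projection. We consider the program

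$$
\min_u\ h(u)\quad\text{subject to}\quad A(u)=b,\quad u\in C, \tag{1}
$$

where $C\subset\mathbb R^d$ is nonempty, closed and convex. The maps $h:\mathbb R^d\to\mathbb R$ and $A:\mathbb R^d\to\mathbb R^m$ have Lipschitz derivatives:

$$
\|\nabla h(u)-\nabla h(u')\|\le\lambda_h\|u-u'\|,\qquad \|DA(u)-DA(u')\|\le\lambda_A\|u-u'\|. \tag{2}
$$

*Example 1* **(Factorized max-cut)** The Burer–Monteiro factorization [4] of the max-cut relaxation minimizes a quadratic function of $U\in\mathbb R^{p\times q}$ subject to $\operatorname{diag}(UU^\top)=\mathbf 1$. Adding the redundant constraint $\|U\|_F^2\le 2p$ gives an instance of Program (1) with compact $C$.

The augmented Lagrangian of Program (1), with penalty parameter $\beta>0$, is

$$
\mathcal L_\beta(u,y)=h(u)+\langle A(u)-b,y\rangle+\frac{\|A(u)-b\|^2}{2\beta}. \tag{3}
$$

The manuscript [1] studies a method that takes a single projected gradient step on (3) between multiplier updates. Its main result [1, Theorem 2] concerns a window of iterations ending at $k_1$. It states that the smallest squared gradient mapping and the smallest feasibility gap in the window are both $O(\log^5k_1/\sqrt{k_1})$. The argument there expands the multipliers into double sums and bounds the gradient mapping and the feasibility gap in terms of each other. It then resolves these bounds together with estimates for the multipliers and the step sizes.

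**Contributions.** We prove this theorem without coupled estimates. The function $\beta\mathcal L_\beta(\cdot,y)$ is a small perturbation of $\frac12\|A(\cdot)-b\|^2$, and its decrease in one step controls both quantities of interest (Lemma 2). It therefore suffices to find one step with a small decrease, which a geometric series and a telescoping sum provide. The complete proof is in Appendices A–C and uses only elementary facts about smooth functions and convex sets.

The result is also stronger. In the regime of [1], both rates become $O(1/\sqrt{k_1})$ and hold at the same iterate, under fewer assumptions. Appendix D proves, after correcting a summation index, the separate estimate [1, Theorem 1], which is stated there without proof.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for Jacobians. We write $P_C$ for the projection onto $C$, and $T_C(u)$ and $N_C(u)$ for the closed tangent cone and the normal cone at $u\in C$. For $\rho>0$, set

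$$
r(u)=A(u)-b,\qquad f(u)=\tfrac12\|r(u)\|^2,\qquad C_\rho=\{u\in C:\|r(u)\|\le\rho\}.
$$

**Gradient Mapping.** For $u\in C$ and $\gamma>0$, let

$$
u^+=P_C\big(u-\gamma\nabla_u\mathcal L_\beta(u,y)\big),\qquad G_{\beta,\gamma}(u,y)=\frac{u-u^+}{\gamma}. \tag{4}
$$

If $G_{\beta,\gamma}(u,y)$ and $r(u)$ both vanish, then $u$ is a first-order stationary point of Program (1).

**Line Search.** Fix $\bar\gamma>0$ and $\theta\in(0,1)$. The line search returns the largest $\gamma\in\{\bar\gamma,\bar\gamma\theta,\bar\gamma\theta^2,\dots\}$ that passes the test

$$
\mathcal L_\beta(u^+,y)\le\mathcal L_\beta(u,y)+\langle\nabla_u\mathcal L_\beta(u,y),u^+-u\rangle+\frac{\|u^+-u\|^2}{2\gamma}. \tag{5}
$$

**Nonconvex Slater's Condition.** The geometric hypothesis of [1] is that, for some $\eta>0$ and a certain matrix $S$ with orthonormal columns,

$$
\big\|S^\top P_{T_C(u)}\big(DA(u)^\top v\big)\big\|\ge\eta\|v\|\qquad\text{for all }u\in C_\rho,\ v\in\mathbb R^m. \tag{6}
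$$

We need only the following consequence, a form of the regularity condition in [11].

**Definition 1** The constraints are $(\eta,\rho)$-*regular* if

$$
\operatorname{dist}\big(-\nabla f(u),N_C(u)\big)\ge\eta\|r(u)\|\qquad\text{for all }u\in C_\rho. \tag{7}
$$

To see that (6) implies (7), note that $P_{T_C(u)}$ is nonexpansive and vanishes on $N_C(u)$. Hence $\|S^\top P_{T_C(u)}x\|\le\operatorname{dist}(x,N_C(u))$ for every $x$. Now take $v=-r(u)$ and use $\nabla f=DA^\top r$.

In Example 1 with $\rho<1$, the set $C_\rho$ lies in the interior of $C$. On this set, $\|DA(U)^\top v\|^2=4\sum_iv_i^2\|U_i\|^2\ge4(1-\rho)\|v\|^2$, where $U_i$ is the $i$th row of $U$. Both conditions thus hold with $\eta=2\sqrt{1-\rho}$ and $S=I$.

## 3 Algorithm & Convergence

### 3.1 Algorithm

Fix $\beta>0$ and a window $K=\{k_0,\dots,k_1\}$ of positive integers. The method analyzed in [1, Theorem 2] starts from $u_{k_0}\in C$ and $y_{k_0}\in\mathbb R^m$ and uses the parameters

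$$
\beta_k=\frac{\beta}{\sqrt k},\qquad\sigma_k=\beta k. \tag{8}
$$

For $k\in K$, it obtains $\gamma_k$ from the line search for $\mathcal L_{\beta_k}(\cdot,y_k)$ at $u_k$ and sets

$$
u_{k+1}=P_C\big(u_k-\gamma_k\nabla_u\mathcal L_{\beta_k}(u_k,y_k)\big),\qquad y_{k+1}=y_k+\frac{r(u_{k+1})}{\sigma_{k+1}}. \tag{9}
$$

We abbreviate $G_k=G_{\beta_k,\gamma_k}(u_k,y_k)$.

### 3.2 Convergence

We assume that $C$ is compact. This is also the setting of [1, Theorem 2], where the diameter of $C$ is bounded by hypothesis and enters the constants; see [1, (73), (75), (80)]. Let $H$ bound $|h|$, $\|\nabla h\|$, $\|r\|$ and $\|DA\|$ on $C$.

A *constant* is a positive number that depends only on $H,\lambda_h,\lambda_A,\eta,\beta,\bar\gamma,\theta$. In particular, it does not depend on $k_0$, $k_1$, $\rho$ or $y_{k_0}$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$.

For $k\in K$, rescale the augmented Lagrangian as

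$$
F_k=\beta_k\mathcal L_{\beta_k}(\cdot,y_k)=f+e_k,\qquad e_k=\beta_k\big(h+\langle y_k,r\rangle\big),
$$

and define

$$
\Delta_k=F_k(u_k)-F_k(u_{k+1}),\qquad \varepsilon_k=\frac{1+\|y_{k_0}\|+\log(k/k_0)}{\sqrt k}.
$$

The first lemma, proved in Appendix A, says that $e_k$ is small and varies slowly with $k$.

**Lemma 1** *There is a constant $M\ge1$ such that the following hold on $C$ for every $k\in K$.*

1. *$|e_k|\le M\varepsilon_k$, and both $e_k$ and $\nabla e_k$ are $M\varepsilon_k$-Lipschitz.*
2. *If $k<k_1$, then $|e_{k+1}-e_k|\le M\varepsilon_k/k$.*

The second lemma, proved in Appendix B, is the core of the argument.

**Lemma 2** *Assume (7). There is a constant $B\ge1$ such that, whenever $k\in K$, $\varepsilon_k\le1$ and $u_k\in C_\rho$,*

$$
\|G_k\|^2\le Bk\,\Delta_k,\qquad f(u_k)\le B\big(\Delta_k+M^2\varepsilon_k^2\big). \tag{10}
$$

Appendix C deduces the theorem from these two lemmas.

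**Theorem 1** *Let $C$ be compact and let the constraints be $(\eta,\rho)$-regular. There are constants $c_0,c_1$ with the following property. If*

$$
\|A(u_{k_0})-b\|\le\rho,\qquad \frac{1+\|y_{k_0}\|}{\sqrt{k_0}}\le c_0\min\{1,\rho^2\},\qquad k_1-k_0\ge3\sqrt{k_1}, \tag{11}
$$

*then $u_k\in C_\rho$ for all $k\in K$, and some $k\in K$ satisfies both*

$$
\|G_k\|^2\le c_1\frac{k_1}{k_1-k_0}\,\varepsilon_{k_1},\qquad\|A(u_k)-b\|\le c_1\varepsilon_{k_1}. \tag{12}
$$

The next statement contains [1, Theorem 2]. As in [1], the $O(\cdot)$ terms and the threshold for $k_0$ may also depend on $\|y_{k_0}\|$ and on the fraction $c$.

**Corollary 1** *Let $C$ be compact, assume (6), and let $\|A(u_{k_0})-b\|\le\rho$. Suppose that $|K|\ge ck_1$ for a fixed $c>0$ and that $k_0$ is sufficiently large. Then*

$$
\min_{k\in K}\Big(\|G_k\|^2+\|A(u_k)-b\|\Big)=O\!\left(\frac{1+\log(k_1/k_0)}{\sqrt{k_1}}\right).
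$$

*If $k_0=\Omega(k_1)$, as in [1], the right-hand side is $O(1/\sqrt{k_1})$.*

*Proof* Condition (6) implies (7). For large $k_0$, the second condition in (11) holds, and $k_1-k_0\ge ck_1/2\ge3\sqrt{k_1}$. Apply (12). The threshold for $k_0$ does not increase with $\rho$, so the conclusion also covers radii that grow with $k_1$. ∎

*Remark 1* The condition $|K|\ge ck_1$ is imposed in [1] just before the theorem, after equation (76), and we read it as part of the statement. Some lower bound on $|K|$ is needed here, since the initial feasibility gap can equal $\rho$.

*Remark 2* We do not use the hypotheses $\operatorname{diam}(C)\le2\eta/\lambda_A$ and $\rho\ge\rho_{\rm low}\log^{5/2}k_1$ of [1]. Removing the second matters for the asymptotic meaning of the theorem. If $v\neq0$ and $u$ maximizes $\langle v,A(\cdot)\rangle$ over $C$, then $DA(u)^\top v\in N_C(u)$, so (6) forces $\rho<\|r(u)\|\le H$. The growth condition therefore restricts $k_1$ to a bounded range for any fixed problem. Corollary 1 has no such restriction and applies, for instance, to Example 1 as $k_1\to\infty$.

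Finally, [1, Theorem 1] concerns an adaptive penalty in place of (8). It is independent of the results above and needs neither compactness nor regularity.

**Proposition 1** *Let (9) hold for all $k\ge0$, with $u_0\in C$, $\beta_k>0$, $\sigma_{k+1}\ge2\beta_k$, and steps that pass the test (5). Suppose that*

$$
\frac{\|r(u_{k+1})\|^2}{2\beta_{k+1}}\le\frac{\gamma_k}{8}\|G_k\|^2+\omega_k,\qquad\omega_k\ge0,\qquad z=\sum_{k\ge0}\omega_k<\infty, \tag{13}
$$

*and that $b_0=\inf_{k\ge0}\mathcal L_{\beta_k}(u_{k+1},y_k)>-\infty$. Put $\Gamma=\mathcal L_{\beta_0}(u_1,y_0)-b_0+\gamma_0\|G_0\|^2/8$. Then*

$$
\sum_{k\ge1}\gamma_k\|G_k\|^2\le4(\Gamma+z),\qquad\sum_{k\ge1}\frac{\|r(u_{k+1})\|^2}{\beta_{k+1}}\le\Gamma+3z.
$$

The adaptive rule of [1] gives equality in the first relation of (13). Its steps lie below the inverse Lipschitz constant, so they pass (5). The sum defining $z$ starts at $k=1$ in [1]; Appendix D shows that $\omega_0$ must be included.

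## 4 Related Work

The algorithm, the condition (6) and the theorem reproved here are from [1]. We know of no other proof for this combination of line search, multiplier steps and local regularity. Sahin et al. [11] use condition (7), along the iterates, for an inexact augmented Lagrangian method and relate it to the Polyak–Łojasiewicz inequality. Goyens and Grapiglia [5] assume that inequality only near the feasible set, for a penalty method with an inner solver.

Related single-loop methods are analyzed by S. Lu [8] and by Alacaoglu and Wright [2]. The latter control the changes in the penalty by a separate bootstrapping lemma, and normalize the dual steps to keep the multipliers bounded. Neither device is needed here.

The closest argument is that of Z. Lu, Mei and Xiao [9]. We take from it the view of the iteration as a perturbed projected gradient method for $f$, and the order of treating feasibility before stationarity. Their methods are stochastic, have no multipliers, use prescribed steps, and assume an error bound on all of $C$. They establish the final feasibility rate at every late iterate and feed it into a potential function. Our proof needs only a crude recursion with a fixed contraction factor, because (10) yields the final feasibility rate at the selected iterate. Other parameter schedules give better complexity, as in [9], and we make no claim of optimality for (8).

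The remaining ingredients also have precedents. Zhang, Marumo, Pong and Takeda divide a merit function by the penalty weight in [12, proof of Lemma 3.3]. Inequality (14) below is the standard comparison between a gradient step and a proximal step; see [3, 10]. That proximal steps stay in a sublevel set and contract under a Polyak–Łojasiewicz inequality appears in [7]; see also [6, Appendix G].

Our simplification comes from combining these ideas so that regularity is applied at a proximal point of $f$, rather than at the next iterate. That point lies in $C_\rho$ automatically, and the length of the step accepted by the line search plays no role.

## A Proof of Lemma 1

By (8) and (9),

$$
\|y_k\|\le\|y_{k_0}\|+\sum_{j=k_0+1}^k\frac H{\beta j}\le\|y_{k_0}\|+\frac H\beta\log\frac k{k_0}.
$$

Thus $\beta_k(1+\|y_k\|)\lesssim\varepsilon_k$, and the first claim follows from (2) and the definition of $H$. For the second, write

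$$
e_{k+1}-e_k=\Big(\sqrt{\tfrac k{k+1}}-1\Big)e_k+\frac{\langle r(u_{k+1}),r(\cdot)\rangle}{(k+1)^{3/2}}.
$$

On $C$, the absolute value of the right-hand side is at most $|e_k|/k+H^2k^{-3/2}\lesssim\varepsilon_k/k$. ∎

## B Proof of Lemma 2

On $C$, the gradient $\nabla f=DA^\top r$ is $(H^2+H\lambda_A)$-Lipschitz. Since $\varepsilon_k\le1$, Lemma 1 shows that $\nabla F_k$ is $\lambda$-Lipschitz on $C$, with $\lambda=H^2+H\lambda_A+M$. Every $\gamma\le\beta_k/\lambda$ therefore passes the test (5), so

$$
\tau:=\gamma_k/\beta_k\ \ge\ \kappa:=\min\{\bar\gamma/\beta,\ \theta/\lambda\}.
$$

The point $u_{k+1}$ minimizes over $C$ the $(1/\tau)$-strongly convex function

$$
Q(w)=F_k(u_k)+\langle\nabla F_k(u_k),w-u_k\rangle+\frac{\|w-u_k\|^2}{2\tau},
$$

and (5) says that $F_k(u_{k+1})\le Q(u_{k+1})$. With $a=(\lambda+1/\kappa)/2$, it follows that

$$
F_k(u_{k+1})+\frac{\|w-u_{k+1}\|^2}{2\tau}\ \le\ Q(w)\ \le\ F_k(w)+a\|w-u_k\|^2\qquad\text{for all }w\in C. \tag{14}
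$$

**First test point.** Taking $w=u_k$ in the left inequality gives

$$
\Delta_k\ge\tfrac12\beta_k\gamma_k\|G_k\|^2. \tag{15}
$$

Since $\beta_k\gamma_k\ge\kappa\beta^2/k$, we obtain $\|G_k\|^2\lesssim k\Delta_k$.

**Second test point.** Let $w$ minimize $f+(a+2)\|\cdot-u_k\|^2$ over $C$, and put $s=\|w-u_k\|$. Comparison with $u_k$ gives

$$
f(w)+(a+2)s^2\le f(u_k), \tag{16}
$$

so $w\in C_\rho$. Optimality of $w$ gives $-\nabla f(w)-2(a+2)(w-u_k)\in N_C(w)$. By (7), we have $\eta\|r(w)\|\le2(a+2)s$, and hence $f(w)\lesssim s^2$.

Lemma 1 gives $e_k(w)-e_k(u_k)\le M\varepsilon_ks\le s^2+M^2\varepsilon_k^2$. Using this in (14), and then using (16), we find

$$
E:=\Delta_k+M^2\varepsilon_k^2\ \ge\ f(u_k)-f(w)-(a+1)s^2\ \ge\ s^2.
$$

Consequently,

$$
f(u_k)\le E+f(w)+(a+1)s^2\lesssim E+s^2\le2E.
$$

Both bounds in (10) follow for a sufficiently large constant $B$. ∎

## C Proof of Theorem 1

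Take $c_0=1/(12BM^2)$. Since $\log t\le\sqrt t$, we have $\varepsilon_k\le2\varepsilon_{k_0}$ for all $k\in K$. By (11), this gives $\varepsilon_k\le1$ and $3M^2\varepsilon_k\le\rho^2/(2B)$.

**The feasibility gap contracts.** If $k\in K$ and $u_k\in C_\rho$, then Lemmas 1 and 2 give

$$
f(u_{k+1})\le f(u_k)-\Delta_k+2M\varepsilon_k\le\Big(1-\frac1B\Big)f(u_k)+3M^2\varepsilon_k. \tag{17}
$$

The right-hand side is at most $\rho^2/2$. By induction, $u_k\in C_\rho$ for all $k\in K$, so (10) and (17) hold throughout $K$.

Put $\varepsilon=\varepsilon_{k_1}$ and $n=\lfloor(k_1-k_0)/3\rfloor$. By (11), we have $n\ge(k_1-k_0)/6\ge\sqrt{k_1}/2$, and so $1/n\le2\varepsilon$. Every index $k$ between $k_1-2n$ and $k_1$ satisfies $k\ge k_1/3\ge n$, and therefore $\varepsilon_k\le2\varepsilon$. Applying (17) over the $n$ steps that end at $i=k_1-n$ yields

$$
f(u_i)\le\Big(1-\frac1B\Big)^n\frac{H^2}2+6BM^2\varepsilon\lesssim\varepsilon,
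$$

because $(1-1/B)^n\le e^{-n/B}\le B/n\le2B\varepsilon$.

**Some step has a small decrease.** Telescope over the last $n$ steps. Lemma 1 and $f\ge0$ give

$$
\sum_{k=i}^{k_1-1}\Delta_k=F_i(u_i)-F_{k_1}(u_{k_1})+\sum_{k=i}^{k_1-1}(e_{k+1}-e_k)(u_{k+1})\le f(u_i)+5M\varepsilon\lesssim\varepsilon.
$$

One of these steps thus has $\Delta_k\lesssim\varepsilon/n$. At that index, (10) gives

$$
\|G_k\|^2\lesssim\frac{k_1\varepsilon}n\lesssim\frac{k_1\varepsilon}{k_1-k_0},\qquad \|r(u_k)\|^2\lesssim\frac\varepsilon n+\varepsilon^2\lesssim\varepsilon^2.
$$

This is (12). ∎

## D Proof of Proposition 1

Write $g_k=\gamma_k\|G_k\|^2$ and $V_k=\mathcal L_{\beta_k}(u_{k+1},y_k)$. The derivation of (15) used only the test (5) and the convexity of $C$, so it applies here. For $k\ge1$, it gives

$$
V_k+\frac{g_k}2\le\mathcal L_{\beta_k}(u_k,y_k)=V_{k-1}+\Big(\frac1{\sigma_k}+\frac1{2\beta_k}-\frac1{2\beta_{k-1}}\Big)\|r(u_k)\|^2\le V_{k-1}+\frac{g_{k-1}}8+\omega_{k-1}.
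$$

The last step uses $\sigma_k\ge2\beta_{k-1}$ and (13). Summing gives $\sum_{k\ge1}g_k\le\frac83(\Gamma+z)$. A second use of (13) gives

$$
\sum_{k\ge1}\frac{\|r(u_{k+1})\|^2}{\beta_{k+1}}\le\frac14\sum_{k\ge1}g_k+2z\le\frac23\Gamma+\frac83z.
$$

Both claims follow because $\Gamma,z\ge0$. ∎

To see that $\omega_0$ is needed, take $h=0$, $A(u)=u$, $b=0$ and $C=\mathbb R$. Let $y_k\equiv0$, which is the choice $\sigma_k=\infty$ allowed in [1]. Run the adaptive rule of [1] with its parameters $c=1$, $\alpha=0$, $\epsilon_1=1/4$, and with $\gamma_k=3\beta_k/4$ and $\beta_0=u_0^2>0$.

Then $u_{k+1}=u_k/4$, $\beta_1<1$ and $\beta_{k+1}\le\beta_k/3$, so the tolerance is never doubled after iteration $0$. Hence $\sum_{k\ge1}\omega_k$ does not depend on $u_0$, and $\Gamma\le1/8$. However, $g_1>3u_0^2/64$ is unbounded as $u_0\to\infty$.
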